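# Certifying Effective Classifiers under $\ell_p$ Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

When users modify their features to obtain positive predictions, only some decision rules can arise as the effective classifier. Trachtenberg and Rosenfeld rule out candidates using a test applied at each point of the decision boundary. We ask what is guaranteed for a candidate that passes. Under the Euclidean cost, a known geometric theorem implies that it can be realized exactly once the users' budget is halved. We show that no other $\ell_p$ cost admits such a dimension-free guarantee, and determine what replaces it. For $2<p<\infty$, the budget must be divided by $\Theta_p(d^{(p-2)/(p-1)})$. The upper bound combines a minimax argument with Ball's plank theorem. For $1\le p<2$ and $p=\infty$, no factor suffices once $d\ge4$. The failure can affect almost half of the population: for every finite $p\neq2$ and every fixed factor, there is data that a passing candidate labels perfectly, but on which no classifier has strategic accuracy noticeably above $1/2$.

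## 1 Introduction

In strategic classification, a learner publishes a classifier and users respond by changing their features, provided that a positive prediction is worth the cost [3, 6]. Accuracy is then determined by the *effective classifier*, which maps a user's original features to the prediction she ultimately receives. For linear classifiers this causes little trouble, since any desired halfspace can be obtained by publishing a shifted copy of it.

Non-linear rules are less accommodating. Trachtenberg and Rosenfeld [15] show that many of them are not the effective classifier of anything. Their main tool is a test on the decision boundary: each boundary point must be able to move somewhere that no negative point can reach. The test excludes small positive regions, narrow strips, large positive curvature, and convex corners, and they note that further obstructions may exist. They also propose to train a classifier non-strategically, regularize its boundary, and then invert it. Both points lead to the same question: *if a classifier passes the test at every boundary point, can it be realized, or at least matched in accuracy?*

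For the $\ell_2$ cost the answer can be read off from nonsmooth analysis. Passing the test at budget $\alpha$ does not ensure realizability at budget $\alpha$ [10], but it does at budget $\alpha/2$, in every dimension [11]. A learner can therefore rely on the test by running it with a safety factor of two. Since the main conclusions of [15] extend to all $\ell_p$ costs, one might expect the same here.

We show that the answer depends sharply on $p$. Our main result is that for $2<p<\infty$ a safety factor exists, and its exact order is
$$d^{(p-2)/(p-1)}.$$
For example, the $\ell_3$ cost requires a factor of order $\sqrt d$, and the $\ell_4$ cost one of order $d^{2/3}$. The difficulty is that a non-Euclidean ball is curved differently at different places. The test may use the most favorable place separately at each boundary point. Realizing the classifier requires, for each positive point, a single ball that avoids the negative points in all directions.

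We then turn from exact realization to accuracy. For $1\le p<2$, already in dimension four, passing the test with an arbitrarily large safety factor does not guarantee any advantage over random guessing. For $2<p<\infty$ the same collapse occurs with safety factors that grow polynomially in $d$. The classifiers in these examples coincide with genuine effective classifiers near their boundaries, so no condition on local boundary shape can expose them.

## 2 Related work

We follow the supervised model of [3, 6] and its non-linear analysis in [15]. Subsequent work studies the learnability of effective classes [4] and methods for training them [5], whereas our concern is which individual classifiers are attainable. The closest mathematical work is on the *interior sphere condition*, which is the boundary test under another name. Nour, Stern and Takche showed that a set can satisfy this condition without being a union of balls of the same radius [10], and proved that half the radius suffices [11]. Our examples build on their idea of enclosing a region by balls and then filling it in. Nour and Takche found the optimal constant in the plane [12], and Nour disproved the conjectured constant in higher dimensions [9]. These results are Euclidean, and we know of no published counterpart for $\ell_p$ with $p\ne2$. In Banach spaces, Balashov and Ivanov [2] compare several notions of weak convexity, and Lewicka and Peres [8] study domains with supporting balls on *both* sides of each boundary point. The test considered here is one-sided and allows corners.

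## 3 Preliminaries

Features lie in $\mathbb R^d$, and moving from $x$ to $x'$ costs $\|x-x'\|$. An unmarked norm is always the $\ell_p$ norm, and $B_\beta(x)$ is the closed ball of radius $\beta$ around $x$. A user with *budget* $\beta$ moves to a positively classified point whenever this costs at most $\beta$. The effective classifier $h_\Delta$ of $h$ thus has positive region $\bigcup_{h(z)=1}B_\beta(z)$. The *strategic accuracy* of $h$ is the ordinary accuracy of $h_\Delta$.

Let $g$ be a candidate classifier with closed positive region $S$ and decision boundary $\partial S$. We call $g$ **$\beta$-effective** if it equals some $h_\Delta$ at budget $\beta$, or equivalently, if $S$ is a union of balls of radius $\beta$. In that case $g$ is realized by publishing
$$h(z)=\mathbf 1\{B_\beta(z)\subseteq S\}.\tag{1}$$
A $\beta$-effective classifier is also effective at every smaller budget.

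**The boundary test.** We call $g$ **$\alpha$-admissible** if every point of $\partial S$ lies in a ball of radius $\alpha$ contained in $S$. This says precisely that the impossibility criterion of [15, Prop. 2] applies at no boundary point. The *safety factor* of the cost is
$$\Lambda_p(d)=\inf\{\Lambda\ge1:\ \text{every $\alpha$-admissible classifier on $\mathbb R^d$ is $(\alpha/\Lambda)$-effective}\},$$
with $\inf\varnothing=\infty$. The same definition applies to any norm. By scaling, it does not depend on $\alpha$, and all proofs take $\alpha=1$.

**The Euclidean case.** In this notation, $\Lambda_2(d)\le2$ for all $d$ [11], and $\Lambda_2(2)=\sqrt3$ [10, 12].

**Other costs: first steps.** The following lets us move between dimensions and between costs (Appendix B.1).

**Observation 1.** *If a linear map sends the unit ball of one norm onto the unit ball of a second, then the safety factor of the second is at most that of the first. In particular, $\Lambda_p(d)$ is nondecreasing in $d$.*

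## 4 Underlying mechanisms

We first describe how an $\ell_p$ ball curves. We then show how uneven curvature can hide a region from the test, and identify a constraint that every such hiding place must satisfy.

### 4.1 Curvature of the cost ball

For $2<p<\infty$, put
$$q=\frac p{p-1},\qquad \theta=\frac{p-2}{p-1},\qquad \psi(x)=\frac{\|x\|^p}{p},\qquad Jx=\nabla\psi(x)=\big(\operatorname{sgn}(x_i)|x_i|^{p-1}\big)_{i\le d}.$$
The map $J$ is a bijection of $\mathbb R^d$, and $\|Jx\|_q=\|x\|^{p-1}$. Define
$$R_c(u)=\psi(c-u)-\psi(c)+\langle Jc,u\rangle,\qquad Q_c(u)=\sum_i|c_i|^{p-2}u_i^2+\|u\|^p .$$
The remainder $R_c$ measures how the ball with center $c$ passing through the origin bends away from its tangent plane. Estimates of the following kind are standard (Appendix B.2).

**Lemma 1.** *For $2<p<\infty$ there is $A=A(p)\ge1$ such that, in every dimension and for all $c,u,k$,*
$$A^{-1}Q_c(u)\le R_c(u)\le A\,Q_c(u),\qquad R_{c-k}(u-k)\le A\big(Q_c(k)+Q_c(u)\big).$$

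The curvature in coordinate $i$ is thus governed by $|c_i|^{p-2}=|(Jc)_i|^\theta$, the $i$-th entry of the normal vector raised to the power $\theta$. This is the source of the exponent in our main result.

### 4.2 Walls

Let $d=2m$. For $w,s\in\mathbb R^m$ write
$$[w,s]=2^{-1/p}(w_1+s_1,\ w_1-s_1,\ \dots,\ w_m+s_m,\ w_m-s_m).$$
Given a small $\delta>0$, set
$$\rho=\begin{cases}\frac{p-1}2\,\delta^2& p>2,\\[2pt] \frac1p\,\delta^p& 1\le p<2.\end{cases}$$
For $t\in\mathbb Z^m$, define the *cell*
$$D_t=\big\{[\rho W,\delta T]:\ \|W\|_\infty\le\tfrac14,\ \|T-2t\|_\infty\le\tfrac1{100}\big\}.$$

**Proposition 1.** *Suppose that $2<p<\infty$ and $m\ge1$, or that $1\le p<2$ and $m=2$. Fix an integer $L\ge1$. For all sufficiently small $\delta$, every labeling of the cells $D_t$ with $\|t\|_\infty\le L$ extends to a $1$-admissible classifier. This classifier agrees with a $1$-effective classifier on a neighborhood of its decision boundary.*

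The idea is to separate adjacent cells by walls made of unit balls, each positioned so that it curves most strongly across its wall. The enclosed rooms can then be labeled freely, because making a room positive creates no new boundary. The proof is in Appendix B.3.

### 4.3 Balance

A wall must block detours as well as straight paths, so it cannot be built entirely from one side. To make this precise, let $2<p<\infty$ and let $S$ be $1$-admissible. Suppose that $0\in S$, but that no unit ball inside $S$ contains $0$. Put
$$\mathcal C=\{c:\ B_1(c)\subseteq S,\ \|c\|\le2\},\qquad \eta_c=\psi(c)-\tfrac1p>0,\qquad \mathcal N=B_1(0)\setminus S.$$
Here $\eta_c$ measures by how much $B_1(c)$ misses the origin, and $\mathcal N$ consists of the nearby negative points. For $c\in\mathcal C$ and $u\in\mathcal N$ we have $\psi(c-u)>1/p$, so Lemma 1 gives
$$\langle Jc,u\rangle\le\eta_c+A\,Q_c(u).\tag{2}$$
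This bound is one-sided. On average over a suitable family of balls, it holds on both sides.

**Proposition 2.** *In this setting, for every $k\in\mathcal N$ there is a probability measure $\mu_k$ on $\mathcal C$ such that*
$$\int\eta_c\,d\mu_k\le A\int Q_c(k)\,d\mu_k\tag{3}$$
*and, for every $u\in\mathcal N$,*
$$\int|\langle Jc,u\rangle|\,d\mu_k\le3A\int\big(Q_c(k)+Q_c(u)\big)\,d\mu_k.\tag{4}$$

The measure is a minimax strategy in a game where one player chooses a two-segment path from $0$ to $k$ and the other chooses a ball to block it (Appendix B.4).

## 5 Cost-level analysis

We now use these mechanisms to determine what admissibility guarantees, first for exact realization and then for accuracy.

### 5.1 Exact realization

**Theorem 1.** *For every $2<p<\infty$ there is a constant $C_p$ such that, in every dimension $d$, every $\alpha$-admissible classifier is $\beta$-effective for*
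$$\beta=\frac{\alpha}{C_p\,d^{(p-2)/(p-1)}}.$$

No smoothness, boundedness or connectedness of the positive region is assumed. The proof is in Appendix B.5. For each coordinate, Prop. 2 supplies a normal vector that gives enough curvature in that coordinate. We must combine these $d$ vectors without cancellation in any coordinate. By (4), each may be used with either sign, so the available combinations form a symmetric convex set. Ball's plank theorem then yields a combination that retains a $1/d$ share of every coordinate, and hence a $d^{-\theta}$ share of every curvature. Shrinking the radius by a factor of order $d^{\theta}$ makes up the difference.

This loss cannot be avoided.

**Theorem 2.** *For $2<p<\infty$ and $d\ge2$,*
$$\Lambda_p(d)\ge\tfrac1{16}\lfloor d/2\rfloor^{(p-2)/(p-1)}.$$

The example is one positive cell surrounded by negative cells. A large ball containing its center is too flat in at least one grid direction, and captures a neighbor there (Appendix B.6).

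**Learning via inversion.** Theorem 1 gives a guarantee for the inversion approach proposed in [15]. By Obs. 1, it also covers weighted costs and models in which effort on several actions is converted linearly into features, as in [7].

**Corollary 1.** *Let $2<p<\infty$, let $M\in\mathbb R^{d\times n}$ have rank $d$, and let moving from $x$ to $x'$ cost $\min\{\|e\|_p: Me=x'-x\}$. If users have budget $\beta$ and $g$ passes the boundary test at budget $C_pn^\theta\beta$, then the classifier (1) has effective classifier exactly $g$.*

### 5.2 Approximation gaps

A classifier that cannot be realized exactly might still be realized on most of the data. The next two results show that this can fail as badly as possible. Both place no restriction on the published classifier.

**Theorem 3.** *Let $1\le p<2$ and $\alpha,\beta,\varepsilon>0$. There is a finite dataset in $\mathbb R^4$ that is labeled perfectly by an $\alpha$-admissible classifier, and on which every classifier has strategic accuracy at most $\frac12+\varepsilon$ at budget $\beta$.*

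For $p<2$, the sphere has infinite curvature in each of our two grid directions, but at different places. Walls can exploit both places. A single ball cannot, and so it accepts long runs of cells along rows or columns. Unions of such runs correlate poorly with random labels (Appendix B.7).

For $p>2$, Theorem 1 rules out such a statement in any fixed dimension. The collapse returns as the dimension grows (Appendix B.8).

**Theorem 4.** *For every $\varepsilon>0$ there is $C_\varepsilon$ with the following property. Let $2<p<\infty$, let $d$ be even, and let*
$$\beta\ge C_\varepsilon\,\alpha\,d^{1/p-1/2}\sqrt{\log d}.$$
*There is a distribution on $\mathbb R^d$, with a density and balanced labels, that is labeled perfectly by an $\alpha$-admissible classifier, and on which every classifier has strategic accuracy at most $\frac12+\varepsilon$ at budget $\beta$.*

A six-point example handles the endpoint $p=\infty$ (Appendix C). Together with Obs. 1 and the Euclidean bound of [11], we obtain the full dependence on the cost.

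**Corollary 2.** *For $d\ge4$,*
$$\Lambda_p(d)=\begin{cases}\infty&1\le p<2,\\ \Theta_p\big(d^{(p-2)/(p-1)}\big)&2\le p<\infty,\\ \infty&p=\infty.\end{cases}$$
*In particular, the safety factor is bounded independently of the dimension if and only if $p=2$.*

## 6 Discussion

The boundary test is a valid way to reject a classifier under every norm cost. Its value as a certificate depends on the cost: it requires a constant safety factor for $p=2$ and a polynomial one for $2<p<\infty$, while for $p<2$ it may certify nothing about accuracy. Our examples add a new type of impossible classifier to those of [15], in which the obstruction lies entirely in the interior of the positive region. A method that regularizes only the boundary must therefore be calibrated to the cost.

Several questions remain. We have not determined the best dependence of $C_p$ on $p$, or the safety factor for $1\le p<2$ below dimension four. For $2<p<\infty$, perfect accuracy is always attainable when $\beta/\alpha$ is a small multiple of $d^{-\theta}$, and chance-level accuracy can be forced when it is a large multiple of $d^{1/p-1/2}\sqrt{\log d}$. We do not know how the worst-case accuracy decreases between these scales.

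## A Background

### A.1 Minimax

We use the following case of Sion's theorem [14]. Let $\mathcal C,U\subset\mathbb R^d$ be nonempty and compact, with $U$ convex. Let $\Gamma:\mathcal C\times U\to\mathbb R$ be continuous, and concave in its second argument. If $\min_c\Gamma(c,u)\le0$ for every $u\in U$, then some Borel probability measure $\mu$ on $\mathcal C$ satisfies $\int\Gamma(c,u)\,d\mu(c)\le0$ for every $u\in U$.

### A.2 The plank theorem

Ball's theorem [1] states the following. Let $f_1,\dots,f_N$ be functionals of norm one on a finite-dimensional real normed space, let $r_1,\dots,r_N\in\mathbb R$, and let $\lambda_i>0$ sum to one. Then some $v$ in the closed unit ball satisfies $|f_i(v)-r_i|\ge\lambda_i$ for all $i$.

We use this consequence. *Let $V=-V\subset\mathbb R^d$ be nonempty, compact and convex, and let $w_i=\max_{v\in V}|v_i|$. Then every translate of $V$ contains a point $n$ with $|n_i|\ge w_i/d$ for all $i$.* To see this, regard $V$ as the unit ball of its span, and apply the theorem with equal weights to the functionals $v_i/w_i$ for which $w_i>0$.

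## B Proofs

### B.1 Proof of Observation 1

Let $M$ be the map, and let $S$ be $1$-admissible for the second norm. If $y$ is a boundary point of $M^{-1}S$, then $My\in\partial S$, so $My\in B_1(c)\subseteq S$ for some $c$. Choose $e$ of norm at most one with $Me=c-My$. The unit ball around $y+e$ contains $y$ and maps onto $B_1(c)$. Hence $M^{-1}S$ is $1$-admissible. If it is a union of balls of radius $\beta$, then so is its image $S$. Coordinate projections give the monotonicity in $d$. ∎

### B.2 Proof of Lemma 1

All quantities are sums over coordinates, so it suffices to treat scalars. Taylor's formula gives
$$R_c(u)=(p-1)u^2\int_0^1(1-s)|c-su|^{p-2}\,ds.$$
The integral is continuous in $(c,u)$, homogeneous of degree $p-2$, and positive away from $(0,0)$. By compactness of the unit circle, it is bounded above and below by positive multiples of $|c|^{p-2}+|u|^{p-2}$. This proves the first claim. For the second, let $r=\max(|u|,|k|)$. Then
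$$Q_{c-k}(u-k)\le2^{p+1}\big(|c|^{p-2}+r^{p-2}\big)r^2\le2^{p+1}\big(Q_c(k)+Q_c(u)\big).$$
Apply the first claim and enlarge $A$. ∎

### B.3 Proof of Proposition 1

Here and in B.6–B.8, asymptotic notation refers to $\delta\to0$ with all other parameters fixed. We have
$$\|[w,s]\|^p=\sum_{j=1}^m\phi(w_j,s_j),\qquad \phi(w,s)=\tfrac12\big(|w+s|^p+|w-s|^p\big).$$
The function $\phi$ is even and convex in each variable, hence nondecreasing in $|w|$ and in $|s|$. It is smooth where $|s|<|w|$, and
$$\phi(1+w,s)=1+pw+\tfrac{p(p-1)}2s^2+o(|w|+s^2)\qquad\text{as }(w,s)\to0.\tag{5}$$

For $i\le m$, let $i'=i$ if $p>2$, and $i'=3-i$ if $p<2$. For each $i$, each sign $\omega$, and each odd integer $\sigma$ with $|\sigma|\le2L+1$, take the unit ball with center
$$c=\big[\,\omega(1-\tfrac23\rho)e_{i'},\ \delta\sigma e_i\,\big].$$
Let $U$ be the union of these finitely many balls. We claim that, uniformly for bounded $(W,T)$,
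$$\frac{\|[\rho W,\delta T]-c\|^p-1}{p\rho}\longrightarrow E-\tfrac23-\omega W_{i'},\qquad E=\begin{cases}|T_i-\sigma|^{\min(p,2)}&p>1,\\ \max(|W_i|,|T_i-\sigma|)&p=1.\end{cases}\tag{6}$$
For $p>2$, apply (5) to block $i$; the other blocks contribute $O(\delta^p)=o(\rho)$. For $p<2$ we have $\delta^2=o(\rho)$, so block $i'$ contributes $1-p\rho(\frac23+\omega W_{i'})+o(\rho)$. Block $i$ contributes $\delta^p\phi(\rho W_i/\delta,T_i-\sigma)=p\rho(E+o(1))$. This proves (6).

On every cell, the limit in (6) is at least $0.99^2-\frac23-\frac14>0$. So $U$ misses all the cells when $\delta$ is small. Next consider the box
$$P_t=\big\{[\rho W,\delta T]:\ \|W\|_\infty\le\tfrac12,\ \|T-2t\|_\infty\le1\big\},$$
which contains $D_t$ and meets no other cell. At each point of $\partial P_t$, some ball has limit at most $-\frac16$:

- If $T_i=2t_i\pm1$, take $\sigma=T_i$ and choose $\omega$ with $\omega W_{i'}\ge0$. Then $E\le\frac12$.
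- If $W_{i'}=\omega/2$, take this $\omega$ and choose $\sigma\in\{2t_i\pm1\}$ with $|T_i-\sigma|\le1$. Then $E\le1$.

Since $i\mapsto i'$ is a bijection, these cases cover all faces. Hence $\partial P_t\subset\operatorname{int}U$ for small $\delta$.

Let $S$ be the union of $U$ and the boxes of the positive cells. It is closed and labels every cell correctly. Each added box is a compact subset of $\operatorname{int}S$. Thus $S$ agrees with $U$ on a neighborhood of $\partial S$, and each point of $\partial S$ lies in one of the unit balls forming $U$. ∎

### B.4 Proof of Proposition 2

The set $\mathcal C$ is compact because $S$ is closed. For $c\in\mathcal C$, let $f_c(u)=\psi(c-u)-1/p$. This convex function is positive at $0$ and on $\mathcal N$. Its tangent at a point $e$ is the affine function $\ell_{c,e}$ satisfying
$$f_c(u)=\ell_{c,e}(u)+R_{c-e}(u-e).$$
In particular, $\ell_{c,0}(u)=\eta_c-\langle Jc,u\rangle$.

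Fix $k\in\mathcal N$ and any $u\in B_1(0)$. The polygonal path $0\to u\to k$ starts in $S$ and ends outside it, so it contains a point $y\in\partial S$. Since $\|y\|\le1$, admissibility gives $c\in\mathcal C$ with $f_c(y)\le0$. Choose $e\in\{0,k\}$ such that $y$ lies on the segment from $e$ to $u$. The affine function $\ell_{c,e}$ is positive at $e$ and nonpositive at $y$, so it is nonpositive at $u$. By Lemma 1,
$$\eta_c-\langle Jc,u\rangle\le f_c(u)\le R_{c-e}(u-e)\le A\big(Q_c(k)+Q_c(u)\big).$$
The leftmost expression minus the rightmost is continuous in $(c,u)$ and concave in $u$. Appendix A.1 therefore gives a probability measure $\mu_k$ with
$$\int\big(\eta_c-\langle Jc,u\rangle\big)\,d\mu_k\le A\int\big(Q_c(k)+Q_c(u)\big)\,d\mu_k\qquad\text{for all }u\in B_1(0).\tag{7}$$

Taking $u=0$ gives (3). For $u\in\mathcal N$, the identity $|r|=2\max(r,0)-r$ and (2) give
$$|\langle Jc,u\rangle|\le\eta_c+2AQ_c(u)+\big(\eta_c-\langle Jc,u\rangle\big).$$
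Integrating and using (3) and (7) gives (4). ∎

### B.5 Proof of Theorem 1

Let $S$ be $1$-admissible, and put
$$D=(2^pd)^\theta,\qquad \beta=\frac1{8A^2D}.$$
After a translation, it suffices to show that if $0\in S$, then some ball of radius $\beta$ inside $S$ contains $0$. This is clear if a unit ball inside $S$ contains $0$, so assume the setting of Sec. 4.3.

**Step 1: Reduction to finitely many negative points.** We will prove that for every nonempty finite $K\subseteq\mathcal N$ there is $z$ with
$$\|z\|\ge\beta\qquad\text{and}\qquad\|z-u\|\ge\|z\|\quad\text{for all }u\in K.\tag{8}$$
Given this, $z'=\beta z/\|z\|$ satisfies $\|z'-u\|\ge\|z\|-(\|z\|-\beta)=\beta$ on $K$. By compactness of the sphere of radius $\beta$, a single $z'$ on that sphere satisfies this for all $u\in\mathcal N$. It also does so for $\|u\|>1$, since $\beta\le\frac12$. The open ball of radius $\beta$ around $z'$ therefore lies in $S$. So does its closure, which contains $0$.

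**Step 2: A common scale.** For $k\in K$ take $\mu_k$ from Prop. 2, and set
$$s_k=\int Q_c(k)\,d\mu_k>0,\qquad s=\min_{k\in K}s_k,\qquad \tau_k=\frac{s}{s_k}\,\mu_k.$$
Each $\tau_k$ has mass at most one. Define $b\in[0,\infty)^d$ by
$$b_i^{p-2}=\max_{k\in K}\int|c_i|^{p-2}\,d\tau_k.$$
Then $\int Q_c(u)\,d\tau_k\le Q_b(u)$ for all $u$ and all $k\in K$. Taking $k=u$ shows that $s\le Q_b(u)$ for $u\in K$. Hence (4) gives
$$\int|\langle Jc,u\rangle|\,d\tau_k\le3A\big(s+Q_b(u)\big)\le6A\,Q_b(u)\qquad(k,u\in K).\tag{9}$$
Applying (3) to a $k$ with $s_k=s$ yields a center $a\in\mathcal C$ with $\eta_a\le As$. It satisfies $\|Ja\|_q>1$, and by (2),
$$\langle Ja,u\rangle\le A\,Q_b(u)+A\,Q_a(u)\qquad(u\in K).\tag{10}$$

**Step 3: One normal for each coordinate.** Let $k(i)$ attain the maximum defining $b_i$, and put
$$v^{(i)}=\int\operatorname{sgn}(c_i)\,Jc\;d\tau_{k(i)}.$$
Since $\tau_{k(i)}$ has mass at most one, Hölder's inequality gives
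$$v^{(i)}_i=\int|c_i|^{p-1}\,d\tau_{k(i)}\ge b_i^{p-1}.$$
Also $\|v^{(i)}\|_q\le2^{p-1}$, because $\|c\|\le2$ on $\mathcal C$. Let
$$V=2^{-p}\operatorname{conv}\{\pm v^{(1)},\dots,\pm v^{(d)}\},\qquad w_i=\max_{v\in V}|v_i|\ge2^{-p}b_i^{p-1}.$$
Using (9) and $6\cdot2^{-p}\le2$, every $v\in V$ satisfies
$$\|v\|_q\le\tfrac12,\qquad|\langle v,u\rangle|\le2A\,Q_b(u)\quad(u\in K).\tag{11}$$

**Step 4: One normal for all coordinates.** By Appendix A.2, there is $n\in Ja+V$ with $|n_i|\ge w_i/d$ for every $i$. Write $n=Jy$. By (11), $\|n\|_q\ge\frac12$, and so $\|y\|\ge\frac12$. Moreover,
$$b_i^{p-1}\le2^pd\,|n_i|,\qquad|a_i|^{p-1}\le|n_i|+w_i\le2d\,|n_i|.$$
Raising these inequalities to the power $\theta$ shows that $b_i^{p-2}$ and $|a_i|^{p-2}$ are at most $D|y_i|^{p-2}$. Thus $Q_a\le DQ_y$ and $Q_b\le DQ_y$. By (10) and (11),
$$\langle Jy,u\rangle\le4AD\,Q_y(u)\qquad(u\in K).$$

**Step 5: Shrinking the ball.** Let $\lambda=1/(4A^2D)\le1$ and $z=\lambda y$. Then $\|z\|\ge\beta$, $Jz=\lambda^{p-1}Jy$, and $Q_z\ge\lambda^{p-2}Q_y$. For $u\in K$,
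$$\langle Jz,u\rangle\le4AD\lambda\,Q_z(u)=A^{-1}Q_z(u)\le R_z(u).$$
By the definition of $R_z$, this says that $\psi(z-u)\ge\psi(z)$. We have proved (8), and with it the theorem for $C_p=8A^22^{p\theta}$. ∎

### B.6 Proof of Theorem 2

By Obs. 1, assume $d=2m$. Fix any $\beta>\beta_1>16m^{-\theta}$. Apply Prop. 1 with $L=1$, making $D_0$ positive and all other cells negative. It suffices to show that, for small $\delta$, every ball $B_\beta(z)$ containing $0$ meets a negative cell.

If $\|z\|\le\beta_1$, the ball contains all the cells once $\delta$ is small. So let $z=[a,s]$ with $\beta_1\le\|z\|\le\beta$. If some $|s_j|\ge\delta$, then the negative point $k=[0,2\delta\operatorname{sgn}(s_j)e_j]$ satisfies $\|z-k\|\le\|z\|$, by the monotonicity of $\phi$.

Suppose instead that $\|s\|_\infty<\delta$. Choose $j$ minimizing $|a_j|$, a sign $\omega$ with $\omega s_j\ge0$, and the negative point
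$$k=\big[\tfrac\rho4\operatorname{sgn}(a),\ 2\delta\omega e_j\big].$$
Since $p>2$, the function $\phi$ is $C^2$. Uniformly over the centers under consideration,
$$\|z-k\|^p-\|z\|^p=-\frac\rho4\sum_i\operatorname{sgn}(a_i)\,\partial_1\phi(a_i,s_i)-2\delta\omega\,\partial_2\phi(a_j,s_j)+2\delta^2\,\partial_2^2\phi(a_j,s_j)+o(\delta^2).$$
The second term is nonpositive. In the first and third terms, replacing $s$ by $0$ costs $o(\delta^2)$. With $M=\sum_i|a_i|^{p-1}$, we obtain
$$\frac{\|z-k\|^p-\|z\|^p}{p\rho}\le-\frac M4+4|a_j|^{p-2}+o(1)\le M^\theta\Big(4m^{-\theta}-\frac{M^{1-\theta}}4\Big)+o(1),$$
where we used $|a_j|^{p-1}\le M/m$. Now
$$M^{1-\theta}=\|a\|_{p-1}\ge\|a\|_p\ge\beta_1-o(1).$$
Since $\beta_1>16m^{-\theta}$, the upper bound is negative for small $\delta$, uniformly in $z$. Hence $k\in B_\beta(z)$. ∎

### B.7 Proof of Theorem 3

Write $[L]=\{1,\dots,L\}$. A *ray* in $[L]^m$ is an initial or final segment of an axis-parallel line of the grid. We encode labels by $\chi\in\{\pm1\}$. If $\mathcal A$ is the set of points accepted by $h_\Delta$, then the strategic accuracy of $h$ is
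$$\tfrac12+\mathbb E[\chi\mathbf 1_{\mathcal A}]-\tfrac12\mathbb E[\chi].\tag{12}$$

**The data.** There are at most $(L+1)^{4L}$ unions of rays in $[L]^2$. Choose $L\ge16/\varepsilon$ so large that $2(L+1)^{4L}e^{-\varepsilon^2L^2/8}<1$. By Hoeffding's inequality and a union bound, some $\chi:[L]^2\to\{\pm1\}$ satisfies
$$\Big|\sum_{t\in Z}\chi(t)\Big|\le\frac{\varepsilon L^2}2\qquad\text{for every union of rays }Z.\tag{13}$$
The dataset consists of the $L^4$ points
$$x(u,t)=\Big[\frac{\rho u}{4L},\ 2\delta t\Big],\qquad u,t\in[L]^2,$$
with labels $\chi(t)$. Since $x(u,t)\in D_t$, Prop. 1 gives a $1$-admissible classifier with perfect accuracy. We take $\delta$ small enough that all data points have norm at most $\beta/2$.

**A single ball.** Call an accepted point $x(u,t)$ *regular* if $t$ lies on a ray $Z$ such that $x(u,t')$ is accepted for all $t'\in Z$. Consider one of the balls $B_\beta(z)$ forming the accepted region, with $z=[a,s]$. If $\|z\|<\beta/2$ it contains all the data, and all points are regular. If $\|z\|>2\beta$ it contains none. Assume that $\beta/2\le\|z\|\le2\beta$.

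If some $|s_j|\ge2L\delta$, then $\|z-x(u,t)\|$ is monotone in $t_j\in[L]$. Every data point in the ball is then regular.

Otherwise $s=O(\delta)$, so for small $\delta$ some $j$ has $\beta/5\le|a_j|\le2\beta$. Put $\omega=\operatorname{sgn}(a_j)$, and say that the ball has *type* $(j,\omega)$. The function $\phi$ is smooth near $(a_j,0)$, with $\partial_2\phi(a_j,0)=0$. The contribution of block $j$ to $\|z-x(u,t)\|^p$ is therefore
$$|a_j|^p-p|a_j|^{p-1}\,\frac{\rho\,\omega u_j}{4L}+O(\delta^2),$$
uniformly in $z,u,t$. Recall that $\delta^2=o(\rho)$. For small $\delta$, if the ball contains $x(u,t)$, it thus contains every data point $x(u+\omega e_j,t')$ in which $t'$ agrees with $t$ outside coordinate $j$.

**The union.** Fix a type $(j,\omega)$ and one of the $L^3$ lines of data points along which only $u_j$ varies. Traverse it in direction $\omega$. After the first point covered by a ball of this type, all subsequent points are regular. There are four types, so at most $4L^3$ accepted points are not regular.

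For each $u$, the regular points form a union of rays. By (13), $\mathbb E[\chi\mathbf 1_{\mathcal A}]\le\varepsilon/2+4/L$. The whole grid is also a union of rays, so $|\mathbb E\chi|\le\varepsilon/2$. Hence (12) is at most $\frac12+\varepsilon$. ∎

### B.8 Proof of Theorem 4

We use a noise distribution that rarely lands near the boundary of a union of halfspaces, in any dimension.

**Lemma 2.** *Let $\xi=G+UG'$, where $G,G'$ are standard Gaussian vectors in $\mathbb R^d$, $U$ is uniform on $[0,1]$, and all three are independent. Let $F:\mathbb R^d\to\mathbb R$ be a supremum of affine functions whose gradients have Euclidean norm one. Then $\Pr(|F(\xi)|\le2\gamma)\le10\sqrt\gamma$ for every $\gamma>0$.*

*Proof (Lemma 2).* The function $F$ is convex. Taking a limit of gradients of near-maximizers shows that it has a unit subgradient at every point. Since $\xi$ has a density, almost surely $\nabla F(\xi)$ exists and is a Euclidean unit vector. Given $(\xi,U)$, the vector $G'$ is Gaussian with covariance $I/(1+U^2)\succeq I/2$. Hence
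$$\Pr\big(|\langle\nabla F(\xi),G'\rangle|\le\sqrt\gamma\big)\le2\sqrt\gamma.$$
Now condition on $G,G'$, and let $f(u)=F(G+uG')$. This function is convex, so $[0,1]$ splits into at most two intervals on which it is monotone. In each, the set where $|f|\le2\gamma$ and $|f'|>\sqrt\gamma$ has length at most $4\sqrt\gamma$. As $f'(U)=\langle\nabla F(\xi),G'\rangle$ almost surely, adding the bounds proves the lemma. ∎

**The data.** Choose an even $L$ and $\gamma\in(0,1)$, depending only on $\varepsilon$, with $2/L+\gamma+14\sqrt\gamma\le\varepsilon$. Put
$$C_\varepsilon=1024L^2/\gamma^2,\qquad M=4\sqrt{\log d},\qquad r=\rho/(8M),\qquad m=d/2.$$
The vector in Lemma 2 satisfies $\Pr(\|\xi\|_\infty>M)\le2de^{-M^2/4}\le\frac14$. From now on, condition it on $\|\xi\|_\infty\le M$. Draw $t$ uniformly and independently from $[L]^m$, and output
$$x_t+r\xi,\qquad\text{where }x_t=[0,2\delta t],$$
with label $\chi(t)=(-1)^{t_1+\dots+t_m}$.

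In the coordinates $[w,s]$, all entries of $r\xi$ have absolute value at most $2^{1/p}rM\le\rho/4$. The point thus lies in $D_t$ for small $\delta$, and Prop. 1 gives a $1$-admissible classifier with perfect accuracy. The labels are balanced and the features have a density. Accuracy is well defined for every $h$, since a union of closed balls of a fixed radius is Lebesgue measurable.

**A single ball.** For small $\delta$, all data have norm at most $\beta/2$. Accepting everything or nothing gives accuracy $\frac12$. We may therefore assume that the accepted data are those covered by balls $B_\beta(z)$, $z\in Z$, for a nonempty set $Z\subseteq\{\beta/2\le\|z\|\le2\beta\}$. Define
$$\ell_{z,t}(\xi)=\frac{\beta^p/p-\psi(z-x_t)+r\langle Jz,\xi\rangle}{r\|Jz\|_2}.$$
Uniform continuity of $J$ on compact sets gives
$$\psi(z-x_t-r\xi)=\psi(z-x_t)-r\langle Jz,\xi\rangle+o(r)$$
uniformly in $z,t,\xi$. Also, $\|Jz\|_2$ is bounded away from zero. For small $\delta$, it follows that
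$$\ell_{z,t}(\xi)\ge\gamma\ \Longrightarrow\ x_t+r\xi\in B_\beta(z)\ \Longrightarrow\ \ell_{z,t}(\xi)\ge-\gamma.\tag{14}$$

Let $\kappa_j=|z_{2j-1}|^{p-2}+|z_{2j}|^{p-2}$. As a function of a real variable $t_j\in[1,L]$, the quantity $\psi(z-x_t)$ has second derivative at most $8\rho(\kappa_j+o(1))$. Starting at $t$, follow the ray in whichever direction $\pm e_j$ has nonpositive initial derivative. Along it, $\psi(z-x_t)$ rises by at most $4L^2\rho(\kappa_j+o(1))$. Thus $\ell_{z,t}$ falls by at most
$$32L^2M\,\frac{\kappa_j}{\|Jz\|_2}+o(1).$$
By Hölder's inequality,
$$\frac1m\sum_j\kappa_j\le2d^{2/p-1}\|z\|^{p-2},\qquad\|Jz\|_2\ge d^{1/p-1/2}\|z\|^{p-1}.$$
For small $\delta$, the bound on the fall, averaged over $j$, is therefore at most
$$128L^2M\,d^{1/p-1/2}/\beta+o(1)\le\gamma^2/2+o(1)\le\gamma^2.$$
By Markov's inequality, the fall is at most $\gamma$ for at least $(1-\gamma)m$ indices $j$.

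**The union.** Let $\mathcal A$ be the set of accepted pairs $(t,\xi)$. Let $\mathcal A_j\subseteq\mathcal A$ consist of those pairs for which $t$ lies on a ray parallel to $e_j$ that is entirely accepted at this $\xi$. On each line parallel to $e_j$, the set $\mathcal A_j$ is the union of an initial and a final segment. Labels alternate along the line, so $\mathbb E[\chi\mathbf 1_{\mathcal A_j}]\le2/L$.

Let $F_t=\sup_{z\in Z}\ell_{z,t}$, which is finite and satisfies the assumptions of Lemma 2. By (14), every accepted pair has $F_t(\xi)\ge-\gamma$. If $F_t(\xi)>2\gamma$, then (14) and the preceding estimate place the pair in at least $(1-\gamma)m$ of the sets $\mathcal A_j$. Consequently,
$$\mathbb E[\chi\mathbf 1_{\mathcal A}]\le\frac2L+\frac1m\sum_j\Pr(\mathcal A\setminus\mathcal A_j)\le\frac2L+\gamma+\Pr\big(|F_t(\xi)|\le2\gamma\big).$$
Accounting for the conditioning, Lemma 2 bounds the last term by $\frac43\cdot10\sqrt\gamma\le14\sqrt\gamma$. Since $\mathbb E\chi=0$, the accuracy (12) is at most $\frac12+\varepsilon$. ∎

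## C Additional results: the $\ell_\infty$ cost

**Claim.** *$\Lambda_\infty(d)=\infty$ for $d\ge3$.*

The example uses the partition of $\{\pm1\}^3$ into three edges and two vertices, familiar from decision tree complexity [13].

*Proof.* By Obs. 1, take $d=3$. Given $0<\beta\le1$, let $\delta=\beta/2$. Consider the two unit balls
$$\{x:\ \delta\le\pm x_1\le\delta+2,\quad-\delta\le x_2\le2-\delta,\quad\delta-2\le x_3\le\delta\}$$
and their images under cyclic shifts of the coordinates. These six balls cover the faces of $[-\delta,\delta]^3$, so their union $S$ with this cube is $1$-admissible. It contains the origin and misses the five points
$$\pm\beta(1,1,1),\qquad\beta(1,-1,0),\qquad\beta(0,1,-1),\qquad\beta(-1,0,1).$$
Indeed, this list is cyclically invariant, and each listed point has $x_1=0$, $x_2<-\delta$, or $x_3>\delta$.

Any ball of radius $\beta$ containing the origin contains $\prod_i\sigma_i[0,\beta]$ for some sign vector $\sigma$. Either $\sigma$ is constant, or it has a $+$ followed cyclically by a $-$. In both cases the ball contains one of the five points. Thus $S$ is not $\beta$-effective. ∎
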